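\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the time needed to train quantum neural networks\\ with weight decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much weight decay it takes to make the global training of a quantum neural network (QNN) tractable. The objective is that of Du et al.: the square loss plus $\lambda\|\theta\|^2/2$, with $d$ independent rotation angles. They bound the excess risk on the box $[\pi,3\pi]^d$ when $\lambda>1/\pi$. We show that on $\R^d$ the running time is governed by $\kappa=d/\lambda$. First, for every circuit, every dataset and every $0<\lambda\le d$, a randomized algorithm reaches excess risk $\epsilon$ in time $(2/\epsilon)^{O(\kappa)}$, times a polynomial in $d$, the number of examples and the Hilbert space dimension. Second, under the randomized exponential time hypothesis and for $1\le\lambda=o(d/\log d)$, excess risk $\kappa^{-9}$ requires time $2^{\Omega(\kappa)}$, already on $O(\log d)$ qubits. At this accuracy the exponent is therefore optimal up to a factor $O(\log\kappa)$. Last, on the box, the constant $1/\pi$ can be lowered to $3\sqrt3/(8\pi)$ and no further. From that value on, one corner is optimal whatever the data. For each fixed positive rational $\lambda$ below it, reaching excess risk $d^{-2}$ is NP-hard.
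\end{abstract}

\section{Introduction}

A quantum neural network (QNN) passes encoded data through a circuit with trainable rotation angles and reads a prediction from a measurement. Its loss can have exponentially many local minima \cite{YW}, and minimizing the cost of a variational circuit is NP-hard \cite{BK}. Du, Hsieh, Liu, You and Tao \cite{Du} nevertheless gave a guarantee relative to the global optimum. They add weight decay of strength $\lambda$, prove a Polyak--{\L}ojasiewicz (PL) inequality for $\lambda>1/\pi$, and derive a bound on the excess empirical risk \cite[Lemma 2 and Theorem 1]{Du}. The strength that they need does not grow with the number of parameters.

This feature comes from the domain. The angles in \cite{Du} range over $[\pi,3\pi]$, where the regularizer has slope at least $\lambda\pi$ in every coordinate. Once this exceeds the slope of the loss, the minimizer is a corner of the box and does not depend on the data. There are two natural ways to extend the guarantee to minimizers that do depend on the data. One can let the angles range around zero, or one can lower $\lambda$. We determine how far each can go.

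\textbf{Problem setup.}
An instance consists of $N$-qubit states $\psi_1,\dots,\psi_n$, labels $y_i\in[0,1]$, a measurement operator $0\preceq\Pi\preceq I$, and Hermitian generators $P_1,\dots,P_d$ with $P_j^2=I$. All are given explicitly. The circuit is $U(\theta)=e^{-i\theta_dP_d/2}\cdots e^{-i\theta_1P_1/2}$, and the objective is
\begin{equation}\label{eq:loss}
\cL(\theta)=\frac1n\sum_{i=1}^n\bigl(\hat y_i(\theta)-y_i\bigr)^2+\frac\lambda2\|\theta\|^2,\qquad
\hat y_i(\theta)=\langle\psi_i|U(\theta)^\dagger\Pi U(\theta)|\psi_i\rangle .
\end{equation}
Any circuit of fixed gates and independently parameterized single-qubit rotations has this form, after the fixed gates are commuted to the end. Conversely, with one more qubit, each $e^{-i\theta_jP_j/2}$ is an $R_Y$ gate conjugated by a fixed circuit of size $2^{O(N)}$. The global depolarizing noise of \cite{Du} only changes $\Pi$.

The domain is $\R^d$ except in Theorem~\ref{thm:box}. By periodicity, this has the same minimum as $[-\pi,\pi]^d$. An algorithm has \emph{accuracy} $\epsilon$ if, with probability at least $2/3$, it outputs $\theta$ with $\cL(\theta)\le\min\cL+\epsilon$. By Markov's inequality, a utility bound $R_2\le\epsilon/3$ in the sense of \cite{Du} implies accuracy $\epsilon$. Throughout,
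\[\kappa=d/\lambda .\]

\textbf{Contributions.}
The objective is strongly convex when $\lambda>3d/2$. For smaller $\lambda$, the only general method known to us is exhaustive search, which is exponential in $d$. Our first result replaces $d$ by $\kappa$, with no assumption on the circuit or the data.

\begin{thm}\label{thm:alg}
Let $0<\lambda\le d$ and $0<\epsilon<1$. A randomized classical algorithm achieves accuracy $\epsilon$ on every instance in time
\[(2/\epsilon)^{O(\kappa)}\cdot\mathrm{poly}(d,n,2^N).\]
\end{thm}

Our second result shows that the exponent $\kappa$ is necessary. It assumes the randomized exponential time hypothesis (rETH), recalled in Section~\ref{sec:pre}.

\begin{thm}\label{thm:lower}
Assume rETH. There are constants $c,C,\epsilon_0>0$ with the following property. Let $\lambda=\lambda(d)\ge1$ be nondecreasing and computable in time $\mathrm{poly}(d)$. Consider instances with $O(\log d)$ qubits and $\mathrm{poly}(d)$ examples.
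\begin{enumerate}
\item[(a)] If $\lambda=o(d/\log d)$, no randomized algorithm achieves accuracy $\kappa^{-9}$ in time $2^{c\kappa}\,\mathrm{poly}(d)$.
\item[(b)] If $\lambda\le d/\log^3d$ for large $d$, none achieves accuracy $\epsilon_0$ in time $2^{\sqrt\kappa/\log^C\kappa}\,\mathrm{poly}(d)$.
\end{enumerate}
\end{thm}

Circuits on $O(\log d)$ qubits can be simulated classically. Theorem~\ref{thm:lower} therefore covers hybrid training of these circuits, with any number of measurements, any batch size and any depolarizing rate. On such instances, and under rETH, the two theorems compare as follows, up to $\mathrm{poly}(d)$ factors.

\begin{center}
\begin{tabular}{lllll}
\hline
Accuracy & Lower bound & Upper bound & Polynomial time if & Not polynomial if\\
\hline
$\kappa^{-9}$ & $2^{\Omega(\kappa)}$ & $2^{O(\kappa\log\kappa)}$ & $\lambda\ge d\log\log d/\log d$ & $\lambda=o(d/\log d)$\\
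$\epsilon_0$ & $2^{\tilde\Omega(\sqrt\kappa)}$ & $2^{O(\kappa)}$ & $\lambda\ge d/\log d$ & $\lambda\le d/\log^3d$\\
\hline
\end{tabular}
\end{center}

So the dimension-free condition of \cite{Du} has no analogue on $\R^d$. Efficient global training needs $\lambda$ nearly linear in $d$, although it does not need convexity. Our third result concerns the box.

\begin{thm}\label{thm:box}
Let the domain be $[\pi,3\pi]^d$, and let $\lambda_c=3\sqrt3/(8\pi)\approx0.207$. If $\lambda\ge\lambda_c$, the corner $(\pi,\dots,\pi)$ minimizes $\cL$ on every instance. For every fixed rational $\lambda\in(0,\lambda_c)$, finding a point within $d^{-2}$ of the minimum value is NP-hard, even with $O(\log d)$ qubits and $\mathrm{poly}(d)$ examples.
\end{thm}

\subsection{Related work}

Earlier work falls into two groups. The first concerns the hardness of training. The closest result is that of Bittel and Kliesch \cite{BK}, who prove NP-hardness for unregularized variational circuits on logarithmically many qubits. We follow them in encoding Max-Cut in rotation angles. Their encoding uses angles of constant size, which weight decay suppresses. The same style of encoding gives our part (b), but part (a) needs a different landscape. You and Wu \cite{YW} construct QNNs with exponentially many local minima. Qian et al.\ \cite{Qian} observe in experiments that weight decay does not improve the trainability of QNNs. Bartan and Pilanci \cite{BP} prove NP-hardness for classical quadratic networks as the weight decay tends to zero. None of these works gives a running time as a function of $\lambda$.

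The second group concerns algorithms. Harrow and Napp \cite{HN} bound the number of measurements needed inside a convex region. Lerch et al.\ \cite{Lerch} build classical surrogates for small patches of a landscape, which still leaves the surrogate to be minimized. Vavasis \cite{Vav} solves quadratic programs approximately in time exponential in the number of negative eigenvalues. Theorem~\ref{thm:alg} is similar in spirit, but here the directions of negative curvature change with $\theta$. We borrow three ideas. Alternating forward and backward sweeps is standard in quantum optimal control \cite{ZBR}, where it is used for local improvement. Approximating a Gibbs measure by a mixture of shifted Gaussians is the theme of Eldan \cite{Eldan}. Inequality \eqref{eq:regret} below is a form of the regret bound for Bayesian linear regression of Kakade and Ng \cite{KN}.

\section{Preliminary}\label{sec:pre}

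Logarithms are natural, $\|\cdot\|$ is the Euclidean or operator norm, and $x_+=\max(x,0)$.

\textbf{Real form of a QNN.}
Regard $u_0=n^{-1/2}(\psi_1,\dots,\psi_n)$ as a unit vector in $\R^D$, where $D=2n2^N$. Let $A_j$ act as $-iP_j/2$ on each of the $n$ blocks. It is antisymmetric, and $\|A_j\|\le1$. From now on, in the algorithm and its analysis, $U_j(\theta)=e^{\theta_jA_j}\cdots e^{\theta_1A_1}$ and $U=U_d$. Then
\[\cL(\theta)=F(U(\theta)u_0)+\tfrac\lambda2\|\theta\|^2,\qquad F(u)=\frac1n\sum_i\bigl(n\ip{u^{(i)}}{\Pi u^{(i)}}-y_i\bigr)^2 .\]
The convex set $\{u:\|u^{(i)}\|\le n^{-1/2}\text{ for all }i\}$ contains every $U(\theta)u_0$. On this set, direct differentiation gives
\begin{equation}\label{eq:F}
\|\nabla F\|\le4,\qquad\|\nabla^2F\|\le12 .
\end{equation}
We also use
\begin{equation}\label{eq:B}
\partial_jU=UB_j,\qquad B_j=U_{j-1}^\top A_jU_{j-1}.
\end{equation}
The matrix $B_j$ depends only on $\theta_{<j}$.

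\textbf{Repeated gates.}
Take $q$ consecutive gates with the same generator and weight decay $\lambda$. They act through the sum $x$ of their angles. Their penalty is at least $(\lambda/q)x^2/2$, with equality when the angles are equal. Multiplying both $d$ and $\lambda$ by $q$ in this way gives an equivalent problem with the same $\kappa$.

\textbf{Information theory.} We use the following standard facts.

\begin{fact}\label{fact:info}
\begin{enumerate}
\item[(i)] For bounded $\Phi$, the measure $\nu\propto e^{-\beta\Phi}\gamma$ minimizes $\E_\nu\Phi+\KL(\nu\|\gamma)/\beta$.
\item[(ii)] (Stam's inequality \cite{DCT}.) A smooth density $p$ on $\R^d$ with finite variance and Fisher information $J=\E\|\nabla\log p\|^2$ has differential entropy at least $\frac d2\log(2\pi ed/J)$.
\item[(iii)] If $\nu(\mathcal E)\ge1/2$, then $Q(\mathcal E)\ge\frac14e^{-2\KL(\nu\|Q)}$.\end{enumerate}
\end{fact}

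\textbf{Complexity.}
rETH states that, for some $s>0$, no bounded-error randomized algorithm decides 3SAT on $m$ variables in time $O(2^{sm})$. By sparsification \cite{IPZ}, the same holds with $m$ the size of the formula, for a smaller $s$. By the standard linear-size reductions \cite{GJS}, it also holds for Max-Cut on multigraphs with $m$ vertices and $O(m)$ edges.

\section{Global training of quantum neural networks with weight decay}

Let $\theta^*$ be a global minimizer, and set
\[U^*=U(\theta^*),\qquad u^*=U^*u_0,\qquad z^*=\nabla F(u^*),\qquad w^*=U^{*\top}z^* .\]
By \eqref{eq:B}, stationarity reads $\theta_j^*=-\ip{w^*}{B_ju_0}/\lambda$. So the single vector $w^*$, called the co-state, determines the angles one after another. Two obstacles prevent a direct search for it. It lies in a space of high dimension, and the recursion can amplify errors. We therefore run a noisy version of the recursion from a noisy guess.

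\medskip
\noindent\textbf{Procedure} $\mathsf{Sweep}(a,w,\delta)$, for $a,w\in\R^D$ and $\delta>0$.
\begin{enumerate}
\item Set $\sigma^2=10^{-6}\delta^2/d$ and $\tau^2=\delta^2/\kappa$. Draw $g\sim\cN((w,0),\tau^2I_{2D})$.
\item For $j=1,\dots,d$, compute $\xi_j=(B_ja,B_jw)$ from $\theta_{<j}$, and draw $\theta_j\sim\cN(-\ip g{\xi_j}/\lambda,\sigma^2)$.
\end{enumerate}

For a distribution $\nu$ on $\R^d$, define its \emph{predictable part} $b=b(\theta)$ and its \emph{innovation variance} $V$ by
\[b_j=\E_\nu[\theta_j\mid\theta_{<j}],\qquad V=\E_\nu\|\theta-b\|^2 .\]
The following lemma is our main technical result. Its proof is in Appendix~\ref{app:sweep}.

\begin{lem}\label{lem:sweep}
Let $\lambda\ge6000$ and $\|a\|,\|w\|\le4$. Write $\Delta_\theta=U(\theta)-U^*$ and $\rho(\theta)^2=\|\Delta_\theta a\|^2+\|\Delta_\theta w\|^2$. Suppose that, for all $\theta\in\R^d$,
\begin{equation}\label{eq:H}
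\ip{U^*w}{\Delta_\theta a}+\tfrac\lambda2\bigl(\|\theta\|^2-\|\theta^*\|^2\bigr)\ge-10\bigl(\rho(\theta)^2+\delta^2\bigr).
\end{equation}
Let $Q$ be the law of the output $\theta$ of $\mathsf{Sweep}(a,w,\delta)$. Then there is a distribution $\nu$ such that
\begin{enumerate}
\item[(i)] $\E_\nu\rho^2\le10^{-4}\delta^2$, \quad $V\le\delta^2$, \quad and \quad $\frac\lambda2(\E_\nu\|b\|^2-\|\theta^*\|^2)\le40\delta^2+\delta$;
\item[(ii)] $\KL(\nu\|Q)=O(\kappa)$, with an absolute implied constant.
\end{enumerate}
The only properties of the circuit and of $\theta^*$ needed here are \eqref{eq:H} and that each $A_j$ is antisymmetric with $\|A_j\|\le1$.
\end{lem}

Global optimality gives \eqref{eq:H} whenever $a=u_0$ and $\|w-w^*\|\le\delta$. With probability $e^{-O(\kappa)}$, a sweep then locates the final state $u^*$ with error much smaller than $\delta$. \emph{This probability does not depend on $\delta$.} A second sweep through the transposed circuit turns the improved final state into an improved co-state. Each halving of $\delta$ thus costs a factor $e^{O(\kappa)}$.

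The distribution $\nu$ is a Gibbs measure that the algorithm never samples. Its entropy and its cross-entropy with $Q$ both contain terms of order $d$. These terms cancel, which leaves $O(d/\lambda)$.

\medskip
\noindent\textbf{Procedure} $\mathsf{Train}$. Start with $w=0$ and $\delta=4$.
\begin{enumerate}
\item While $\delta>\epsilon/100$:
\begin{enumerate}
\item Draw $\theta$ from $\mathsf{Sweep}(u_0,w,\delta)$. Set $u=U(\theta)u_0$ and $z=\nabla F(u)$.
\item Draw $\theta'$ from $\mathsf{Sweep}(z,u,\delta)$ for the circuit $U^\top$, which applies the generators $-A_d,\dots,-A_1$ in this order. Set $w=U(\theta')^\top z$ and halve $\delta$.
\end{enumerate}
\item Draw $\theta$ from $\mathsf{Sweep}(u_0,w,\delta)$.
\item For $j=1,\dots,d$, choose $\tilde\theta_j$ to minimize, up to an additive $\delta/d$,
\[\delta^{-1}\|U_j(\tilde\theta)u_0-U_j(\theta)u_0\|^2+\tfrac\lambda2\tilde\theta_j^2 .\]
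Output $\tilde\theta$.
\end{enumerate}

Step 3 removes the noise, whose norm would otherwise be charged by the regularizer. The algorithm of Theorem~\ref{thm:alg} repeats $\mathsf{Train}$ and keeps the best output. See Appendix~\ref{app:alg}.

\section{The limits of weight decay}

The obvious way to store a bit in a QNN is to use an angle in $\{0,\pi\}$, spread over repeated gates. Storing $m$ bits in $d$ gates then costs a penalty of order $m^2/\kappa$. The loss is at most $1$, so only $m=O(\sqrt\kappa)$ bits are affordable. This gives Theorem~\ref{thm:lower}(b).

To reach $m=\Theta(\kappa)$, we store the bits as the signs of angles of size $m^{-1/2}$. We need a loss that makes all $m$ of these small angles bistable at once. One training example is enough.

\begin{lem}\label{lem:wells}
Let $\omega\in[3/4,1]$, $\mu\in[1/9,1/8]$, and let $m$ exceed an absolute constant. Define
\[W(x)=\omega\prod_{r=1}^m\Bigl(1-\tfrac14\sin^2\tfrac{x_r}2\Bigr)^2+\tfrac\mu2\|x\|^2,\qquad x\in[-\pi,\pi]^m .\]
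There are $x_0=\Theta(m^{-1/2})$ and an absolute constant $c_1>0$ such that
\[W(x)\ge W(x_0,\dots,x_0)+c_1x_0^2\sum_r(|x_r|-x_0)^2 .\]
\end{lem}

Thus $W$ has exactly $2^m$ minimizers. A small fraction of further examples ranks them by the size of a cut. Appendix~\ref{app:lower} gives the details.

\begin{remark}
In these instances the origin is stationary but not optimal. So, with no complexity assumption, the PL condition on $\R^d$ can fail whenever $\lambda\ge1$ and $\kappa$ exceeds an absolute constant.
\end{remark}

On the box, the regularizer acts to first order as an $\ell_1$ penalty on the distance from the corner. The number $\pi\lambda_c$ is the largest possible slope of the loss. For smaller $\lambda$, one example can push the minimizer onto a simplex, where the Motzkin--Straus theorem encodes independent sets. See Appendix~\ref{app:box}.

\section{Conclusion}

Under rETH, the worst-case time to train a QNN on $O(\log d)$ qubits to accuracy $\kappa^{-9}$ is $2^{\tilde\Theta(d/\lambda)}$ throughout the range $1\le\lambda=o(d/\log d)$. On the box of \cite{Du}, the problem passes directly from trivial to NP-hard at $\lambda_c$.

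Three questions remain open. Our exponents differ by a factor $\log\kappa$ at inverse-polynomial accuracy. At constant accuracy they differ by a square. Finally, our algorithm manipulates state vectors and has very large constants, so it would be useful to have a practical version that runs on the quantum device.

\appendix

\bigskip\noindent
Appendix~\ref{app:sweep} proves Lemma~\ref{lem:sweep}, and Appendix~\ref{app:alg} derives Theorem~\ref{thm:alg} from it. Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and Lemma~\ref{lem:wells}. Appendix~\ref{app:box} proves Theorem~\ref{thm:box}.

\section{Proof of Lemma~\ref{lem:sweep}}\label{app:sweep}

Set $\Gamma=10^6$, $v=d\sigma^2=\delta^2/\Gamma$, $\beta=1/(\lambda\sigma^2)$ and $\gamma=\cN(0,\sigma^2I_d)$. Define
\[\Phi(\theta)=\ip{U^*w}{\Delta_\theta a}+\Gamma\rho(\theta)^2,\qquad \nu\propto e^{-\beta\Phi}\gamma .\]
Expectations are over $\nu$ unless stated otherwise, and $R^2=\E\rho^2$.

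For $\|x\|,\|x'\|\le4$ we have $|\partial_j^2\ip{x'}{Ux}|\le16$. Also $\|\Delta_\theta x\|^2=2\|x\|^2-2\ip{U^*x}{Ux}$. Hence
\begin{equation}\label{eq:curv}
|\partial_j^2\Phi|\le16+64\Gamma\le80\Gamma .
\end{equation}
The function $\Phi$ and its derivatives are bounded, which justifies the integrations below.

\subsection{Proof of part (i)}

We bound the quantity
\[X=\E\ip{U^*w}{\Delta_\theta a}+\tfrac\lambda2\bigl(\E\|b\|^2-\|\theta^*\|^2\bigr)\]
from both sides.

\textbf{Upper bound.}
Compare $\nu$ with $\cN(\theta^*,\sigma^2I)$ in Fact~\ref{fact:info}(i). We have $\Phi(\theta^*)=0$. Adding the Gaussian noise one coordinate at a time and using \eqref{eq:curv}, the mean of $\Phi$ under that Gaussian is at most $40\Gamma v=40\delta^2$. Therefore
\[\E\Phi+\KL(\nu\|\gamma)/\beta\le40\delta^2+\tfrac\lambda2\|\theta^*\|^2 .\]
Gaussians maximize entropy at fixed variance. So a law on $\R$ with mean $b_j$ and variance $r\sigma^2$ has divergence from $\cN(0,\sigma^2)$ at least
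\[\frac{b_j^2}{2\sigma^2}+\frac{r-1-\log r}2\ \ge\ \frac{b_j^2}{2\sigma^2}+\frac{(r-2)_+}4 .\]
Apply this to the law of $\theta_j$ given $\theta_{<j}$, and sum by the chain rule. This gives
$\KL(\nu\|\gamma)/\beta\ge\frac\lambda2\E\|b\|^2+\frac\lambda4(V-2v)_+$. Hence
\begin{equation}\label{eq:up}
X+\Gamma R^2+\tfrac\lambda4(V-2v)_+\le40\delta^2 .
\end{equation}

\textbf{Lower bound.}
Let $T_j=U_j(\theta)^\top U_j(b)$ and $T=T_d$. Then
\[T_j-T_{j-1}=U_{j-1}(\theta)^\top\bigl(e^{(b_j-\theta_j)A_j}-I\bigr)U_{j-1}(b).\]
The outer factors are orthogonal and depend only on $\theta_{<j}$. Since $\|e^{tA_j}-I-tA_j\|\le t^2/2$, the conditional mean of the middle factor has norm at most $\frac12\mathrm{Var}(\theta_j\mid\theta_{<j})$. Thus $\|\E T-I\|\le V/2$. As $T$ is orthogonal, every fixed $x$ with $\|x\|\le4$ satisfies
\[\E\|(U(b)-U(\theta))x\|^2=\E\|(T-I)x\|^2=-2\ip x{(\E T-I)x}\le16V .\]
It follows that $\E\rho(b)^2\le2R^2+64V$. Moreover, since $\|U(\theta)^\top U^*w-w\|=\|\Delta_\theta w\|$,
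\begin{align*}
\E\ip{U^*w}{(U(b)-U(\theta))a}
&=\ip w{(\E T-I)a}+\E\ip{U(\theta)^\top U^*w-w}{(T-I)a}\\
&\le8V+4R\sqrt V\ \le\ R^2+12V .
\end{align*}
Now apply \eqref{eq:H} at the point $b$ and take expectations. With the last two estimates, this gives
\begin{equation}\label{eq:low}
X\ge-21R^2-652V-10\delta^2 .
\end{equation}

\textbf{Combining the bounds.}
Insert \eqref{eq:low} into \eqref{eq:up}, and use $V\le2v+(V-2v)_+$ and $\lambda\ge6000$. We obtain
\[(\Gamma-21)R^2+848\,(V-2v)_+\le51\delta^2 .\]
So $R^2\le10^{-4}\delta^2$ and $V\le\delta^2$. Finally, \eqref{eq:up} gives
$\frac\lambda2(\E\|b\|^2-\|\theta^*\|^2)\le40\delta^2+4R\le40\delta^2+\delta$. \qed

\subsection{Proof of part (ii)}

By \eqref{eq:B}, we have $\partial_j\Phi=\ip{\chi(\theta)}{\xi_j}$ for every $j$, where
\[\chi(\theta)=\bigl(U^\top U^*w+2\Gamma U^\top\Delta_\theta a,\ \ 2\Gamma U^\top\Delta_\theta w\bigr),\qquad U=U(\theta).\]
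The vector $\chi(\theta)$ does not depend on $j$. With $\chi_0=(w,0)$, we have $\|\chi(\theta)-\chi_0\|\le3\Gamma\rho(\theta)$ and $\|\xi_j\|^2\le32$.

The density of $Q$ is
\[q(\theta)=(2\pi\sigma^2)^{-d/2}\;\E_{g\sim\cN(\chi_0,\tau^2I)}\exp\Bigl(-\frac1{2\sigma^2}\sum_j\bigl(\theta_j+\ip g{\xi_j}/\lambda\bigr)^2\Bigr).\]
Fix $\theta$, which fixes all the $\xi_j$. Change the mean of $g$ to an arbitrary vector $\chi$ and apply Jensen's inequality. This gives
\begin{equation}\label{eq:regret}
-\log q(\theta)\le\frac d2\log(2\pi\sigma^2)+\frac1{2\sigma^2}\sum_j\Bigl(\theta_j+\frac{\ip\chi{\xi_j}}\lambda\Bigr)^2+\frac{\|\chi-\chi_0\|^2}{2\tau^2}+\frac{16d\tau^2}{\lambda^2\sigma^2}.
\end{equation}
Since this holds pointwise, we may take $\chi=\chi(\theta)$. If $p$ is the density of $\nu$, then $\theta_j+\partial_j\Phi/\lambda=-\sigma^2\partial_j\log p$. So the second term on the right has mean $\sigma^2J/2$, where $J$ is the Fisher information of $\nu$. By part (i), the third term has mean at most $9\Gamma^2R^2/(2\tau^2)=O(\kappa)$. The fourth term equals $16\Gamma\kappa$.

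Integration by parts and \eqref{eq:curv} give
\[\sigma^2J=-\sigma^2\sum_j\E\,\partial_j^2\log p=d+\frac1\lambda\sum_j\E\,\partial_j^2\Phi\le d+80\Gamma\kappa .\]
Therefore
\[-\E\log q\le\tfrac d2\log(2\pi e\sigma^2)+O(\kappa).\]
By Fact~\ref{fact:info}(ii), the same bound on $J$ gives
\[-\E\log p\ge\tfrac d2\log(2\pi e\sigma^2)-\tfrac d2\log(1+80\Gamma\kappa/d)\ge\tfrac d2\log(2\pi e\sigma^2)-40\Gamma\kappa .\]
Subtracting, $\KL(\nu\|Q)=\E\log p-\E\log q=O(\kappa)$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

By repeating gates we may assume $\lambda\ge6000$. This keeps $\kappa\ge1$ fixed and adds $O(\kappa)$ parameters. Write $\pi_\theta=\frac\lambda2(\|\theta\|^2-\|\theta^*\|^2)$. Global optimality of $\theta^*$ and \eqref{eq:F} give
\begin{equation}\label{eq:QG}
\ip{z^*}{\Delta_\theta u_0}+\pi_\theta\ge-6\|\Delta_\theta u_0\|^2\qquad\text{for all }\theta .
\end{equation}
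The vectors $w$ and $z$ in $\mathsf{Train}$ always have norm at most $4$. Call the pair $(w,\delta)$ \emph{good} if $\|w-w^*\|\le\delta$. The initial pair is good.

\subsection{One round}

We show that a round started from a good pair ends in a good pair with probability $e^{-O(\kappa)}$.

\textbf{Forward sweep.}
We have $\|U^*w-z^*\|\le\delta$. So \eqref{eq:QG} gives
\[\ip{U^*w}{\Delta_\theta u_0}+\pi_\theta\ge-6\|\Delta_\theta u_0\|^2-\delta\|\Delta_\theta u_0\|,\]
which implies \eqref{eq:H} for $a=u_0$. By Lemma~\ref{lem:sweep}(i) and Markov's inequality, $\nu(\rho\le\delta/50)\ge3/4$. By Lemma~\ref{lem:sweep}(ii) and Fact~\ref{fact:info}(iii), the sweep lands in this event with probability $e^{-O(\kappa)}$. In that case
\begin{equation}\label{eq:uz}
\|u-u^*\|\le\delta/50,\qquad\|z-z^*\|\le12\delta/50\le\delta/4 .
\end{equation}

\textbf{Backward sweep.}
Assume \eqref{eq:uz}. For arbitrary angles, write $\Delta$ for $\Delta_\theta$ and let $\bar\rho^2=\|\Delta^\top z\|^2+\|\Delta^\top u\|^2$. By orthogonality,
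\[\|\Delta u_0\|=\|\Delta^\top u^*\|\le\|\Delta^\top u\|+2\|u-u^*\|\le\bar\rho+\delta/2 .\]
We also have the identity
\[\ip{U^{*\top}u}{\Delta^\top z}=\ip{z^*}{\Delta u_0}+\ip{z-z^*}{\Delta u_0}+\ip{U^{*\top}(u-u^*)}{\Delta^\top z}.\]
Together with \eqref{eq:QG} and \eqref{eq:uz}, these give
\[\ip{U^{*\top}u}{\Delta^\top z}+\pi_\theta\ge-6(\bar\rho+\delta/2)^2-\tfrac\delta4(2\bar\rho+\delta/2)\ge-10(\bar\rho^2+\delta^2).\]
This is \eqref{eq:H} for the circuit $U^\top$ and the pair $(z,u)$. As before, with probability $e^{-O(\kappa)}$ the sweep returns $\theta'$ with $\|\Delta_{\theta'}^\top z\|\le\delta/50$. Then
\[\|U(\theta')^\top z-w^*\|\le\delta/50+\delta/4\le\delta/2,\]
so the new pair is good.

\subsection{Removing the noise}

Suppose that the pair is good when Step 2 is reached, so $\delta\le\epsilon/100$. Let $\nu$ be the distribution that Lemma~\ref{lem:sweep} gives for this sweep. We analyze Step 3 with $\theta\sim\nu$.

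Write $s_j=U_j(\theta)u_0$ and $\tilde s_j=U_j(\tilde\theta)u_0$. The unit vectors $s_{j-1}$ and $\tilde s_{j-1}$ depend only on $\theta_{<j}$. So the choice $\tilde\theta_j=b_j$ would give
\begin{align*}
\E\bigl[\|e^{b_jA_j}\tilde s_{j-1}-s_j\|^2\bigm|\theta_{<j}\bigr]
&=\|\tilde s_{j-1}-s_{j-1}\|^2-2\ip{\tilde s_{j-1}}{\E[e^{(\theta_j-b_j)A_j}-I\mid\theta_{<j}]\,s_{j-1}}\\
&\le\|\tilde s_{j-1}-s_{j-1}\|^2+\mathrm{Var}(\theta_j\mid\theta_{<j}).
\end{align*}
The actual choice is at least as good for the objective of Step 3, up to $\delta/d$. Summing over $j$ and using Lemma~\ref{lem:sweep}(i),
\[\E\Bigl[\delta^{-1}\|\tilde s_d-s_d\|^2+\tfrac\lambda2\|\tilde\theta\|^2\Bigr]\le V/\delta+\tfrac\lambda2\E\|b\|^2+\delta\le\tfrac\lambda2\|\theta^*\|^2+43\delta .\]
By \eqref{eq:F} and the inequality $4x\le x^2/\delta+4\delta$,
\[F(\tilde s_d)\le F(u^*)+4\rho(\theta)+\delta^{-1}\|\tilde s_d-s_d\|^2+4\delta .\]
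Hence $\E\cL(\tilde\theta)-\cL(\theta^*)\le48\delta\le\epsilon/2$. The excess risk is nonnegative, so it is at most $\epsilon$ with $\nu$-probability at least $1/2$. This event depends only on $\theta$. By Fact~\ref{fact:info}(iii), it has probability $e^{-O(\kappa)}$ under the actual sweep.

\subsection{Running time}

One run of $\mathsf{Train}$ makes $O(\log(2/\epsilon))$ sweeps, so it succeeds with probability $(\epsilon/2)^{O(\kappa)}$. It takes $\mathrm{poly}(d,D,\kappa,1/\epsilon)$ operations. In particular, by periodicity, each minimization in Step 3 can be done on a grid in $[-2\pi,2\pi]$. Repeating $(2/\epsilon)^{O(\kappa)}$ times and keeping the smallest value of $\cL$ gives the theorem.

Polynomially many bits of precision suffice. Each angle is a Gaussian of inverse-polynomial variance, whose mean is computed from the values drawn earlier. An error $\zeta$ in that mean changes its conditional law by at most $\zeta/\sigma$ in total variation, and these changes add up over the draws. Their sum can be made much smaller than the success probability. Running with $\epsilon/2$ absorbs the rounding of the output. \qed

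\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

In all our reductions the Hilbert space is a direct sum of \emph{sectors}, padded to a power of two. The generators and $\Pi$ are block diagonal, and each example lies in one sector. A generator acts as the identity wherever it is not specified. All labels are $0$. We write $\mathsf X,\mathsf Y,\mathsf Z$ for the Pauli matrices.

Since $\lambda(d)\ge1$ is nondecreasing, $\kappa$ grows by at most $1$ when $d$ does. It is unbounded under either hypothesis of the theorem. So, for any large $K$, the least $d$ with $\kappa\ge K$ has $\kappa\le K+1$.

\subsection{Proof of part (a)}

Let $E$ be the edge multiset of a Max-Cut instance on $m$ vertices, with $m$ large and $1\le|E|\le m^2$. Take the least $d$ with $\kappa\ge9m$. Then $\log d=o(m)$. Put $q=\lceil8\lambda\rceil$ and $\mu=\lambda/q\in[1/9,1/8]$.

Give each vertex $r$ a block of $q$ consecutive gates with a common generator $P_{(r)}$. This uses $qm\le d$ gates, and the other gates have generator $I$. Let $x_r\in[-\pi,\pi]$ be the sum of the angles in block $r$, reduced modulo $2\pi$. The penalty is at least $\mu\|x\|^2/2$, and equality can be attained for every $x$.

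\textbf{The well sector} has basis $|0\rangle,\dots,|m\rangle$, input $|0\rangle$, and $\Pi=|0\rangle\langle0|$. The generator $P_{(r)}$ acts as $(\sqrt3\,\mathsf Z+\mathsf X)/2$ on the span of $|0\rangle$ and $|r\rangle$. The state $|r\rangle$ is empty before block $r$ and is never coupled to $|0\rangle$ afterwards. So the prediction is $\prod_r(1-\frac14\sin^2(x_r/2))$.

\textbf{The sector of an edge} $rr'$ has two qubits, input $|00\rangle$, and $\Pi=(I+\mathsf X\otimes\mathsf X)/2$. Here $P_{(r)}=\mathsf Y\otimes I$ and $P_{(r')}=I\otimes\mathsf Y$. The prediction is $(1+\sin x_r\sin x_{r'})/2$.

Use $m^5|E|$ examples: one for each edge, and the rest in the well sector. With $\eta=m^{-5}$ and $\omega=1-\eta$, we have $\cL(\theta)\ge W(x)+\eta G(x)$, and equality can be attained for every $x$. Here
\[G(x)=\frac1{4|E|}\sum_{rr'\in E}(1+\sin x_r\sin x_{r'})^2\]
is $2$-Lipschitz. For $s\in\{\pm1\}^m$,
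\begin{equation}\label{eq:cut}
G(x_0s)=\frac{1+\sin^4x_0}4+\frac{\sin^2x_0}{2|E|}\sum_{rr'\in E}s_rs_{r'} .
\end{equation}

Let $s$ be the sign pattern of $x$, let $t=\|x-x_0s\|$, and let $W^*=\min W$. By Lemma~\ref{lem:wells},
\[\cL(\theta)\ge W^*+\eta G(x_0s)+c_1x_0^2t^2-2\eta t\ge W^*+\eta G(x_0s)-O(\eta^2m).\]
On the other hand, $\min\cL\le W^*+\eta G(x_0s^{\rm opt})$ for a maximum cut $s^{\rm opt}$. So excess risk at most $\kappa^{-9}\le m^{-9}$ implies
\[G(x_0s)-G(x_0s^{\rm opt})=O(m^{-4}).\]
By \eqref{eq:cut}, this difference is at least $\sin^2x_0/|E|=\Omega(m^{-3})$ for every cut that is not maximum. Hence $s$ is a maximum cut.

An algorithm as in (a) would thus solve Max-Cut in time $2^{9cm+o(m)}$. For small $c$ this contradicts rETH. \qed

\subsection{Proof of part (b)}

Dinur's quasi-linear PCP \cite{Dinur} maps a 3SAT formula of size $m$, in polynomial time, to one of size at most $m'=m\,\mathrm{polylog}\,m$. A satisfiable formula stays satisfiable. For an unsatisfiable one, every assignment violates at least a fraction $\alpha$ of the new clauses, where $\alpha>0$ is absolute.

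Give each variable $r$ a block of $q=\lceil2\pi^2\lambda m'/\alpha^2\rceil$ gates, with angle sum $x_r$. This is possible with $\kappa=\Theta(m'^2)$, and then $\log d\le\kappa^{1/3}=o(m)$. Each clause has one example and one sector, with a qubit for each of its variables. Block $r$ acts by $\mathsf Y$ on the qubit of $r$. The input is all zeros, and $\Pi$ projects onto the violating assignment.

The prediction is the probability that the clause is violated when the variables are set to $1$ independently, with probabilities $\sin^2(x_r/2)$. If the formula is satisfiable, some $x$ with entries in $\{0,\pi\}$ has zero loss and penalty at most $\lambda m'\pi^2/(2q)\le\alpha^2/4$. Otherwise the mean prediction is always at least $\alpha$, so $\cL\ge\alpha^2$ everywhere.

Accuracy $\epsilon_0=\alpha^2/2$ separates the two cases. For large $C$, the running time in (b) is $2^{o(m)}$, which contradicts rETH. \qed

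\subsection{Proof of Lemma~\ref{lem:wells}}

For $s=x^2\in[0,\pi^2]$, let $H(s)=-2\log(1-\frac14\sin^2(x/2))$. Then
\[H'(s)=\frac{\sin x}{8x\,(1-\frac14\sin^2(x/2))},\qquad H'(0)=\frac18 .\]
On $(0,\pi)$ we have $\cot x-1/x\le-x/3$. So the derivative of $\log H'(x^2)$ in $x$ is at most $-x/3+x/6$. This gives $H''\le-H'/12$. Thus $H$ is concave on $[0,\pi^2]$ and strongly concave on $[0,2]$. Consequently there is an absolute $c_2>0$ with
\begin{equation}\label{eq:tan}
H(s)\le H(s_0)+H'(s_0)(s-s_0)-c_2(s-s_0)^2\qquad(0\le s_0\le1,\ 0\le s\le\pi^2).
\end{equation}

The function $\omega e^{-mH(s)}H'(s)$ is decreasing, and it starts at $\omega/8\ge3/32$. Also $\mu/2\in[1/18,1/16]$ and $H(s)=s/8+O(s^2)$. So, for large $m$, this function equals $\mu/2$ at some $s_0=\Theta(1/m)$. Put $x_0=\sqrt{s_0}$ and
\[\Lambda=\omega e^{-mH(s_0)}=\frac{\mu}{2H'(s_0)}\ge\frac49 .\]
By convexity of the exponential and then \eqref{eq:tan},
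\begin{align*}
W(x)-W(x_0,\dots,x_0)&\ge-\Lambda\sum_r\bigl(H(x_r^2)-H(s_0)\bigr)+\frac\mu2\sum_r(x_r^2-s_0)\\
&\ge\Lambda c_2\sum_r(x_r^2-s_0)^2 .
\end{align*}
Finally, $(x_r^2-s_0)^2\ge x_0^2(|x_r|-x_0)^2$. \qed

\section{Proof of Theorem~\ref{thm:box}}\label{app:box}

\textbf{The case $\lambda\ge\lambda_c$.}
As a function of one angle, $\hat y_i$ is a constant plus a sinusoid of frequency one, with some range $[l,h]\subseteq[0,1]$. Hence
\[(\partial_j\hat y_i)^2=(\hat y_i-l)(h-\hat y_i)\le\hat y_i(1-\hat y_i).\]
It follows that
\[|\partial_j(\hat y_i-y_i)^2|\le\max_{0\le t\le1}2t^{3/2}(1-t)^{1/2}=3\sqrt3/8 .\]
So $\partial_j\cL\ge\pi(\lambda-\lambda_c)\ge0$ throughout the box, and the corner is optimal.

\textbf{The case $0<\lambda<\lambda_c$.}
Implied constants may now depend on $\lambda$. Fix a rational $\eta\in(0,1)$ with $\lambda<(1-\eta)\lambda_c$. For $t\ge0$, define
\[S(t)=(1-\eta)\cos^4(\pi/6+t/2)+\lambda\pi t .\]
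We have $S'(0)<0<S'(2\pi/3)$, and $S''>0$ on $(0,2\pi/3)$. Also $S(t)\ge S(2\pi/3)$ for $t\ge2\pi/3$. So $S$ has a unique minimizer $t_0\in(0,2\pi/3)$, and
\begin{equation}\label{eq:S}
S(t)-S(t_0)=\Omega\bigl(\min\{1,(t-t_0)^2\}\bigr).
\end{equation}

Take a graph with $m$ vertices, a nonempty edge set $E$ and independence number $\alpha$. Give each vertex a block of $q=m^{20}$ gates, so $d=m^{21}$. Write $\phi_j=\theta_j-\pi\ge0$, let $x_r$ be the sum of the $\phi_j$ in block $r$, and let $t=\sum_rx_r$. We use sectors as in Appendix~\ref{app:lower}, with all labels $0$.

A fraction $1-\eta$ of the examples lie in a one-qubit sector where every generator is $\mathsf Y$. Their prediction is $\cos^2(\pi/6+t/2)$. The others are divided equally among two-qubit edge sectors. In the sector of $rr'$, the two blocks act by $\mathsf Y$ on one qubit each, and the prediction is $\sin^2(x_r/2)\sin^2(x_{r'}/2)$. All generators commute, so the offsets $\pi$ can be absorbed into the input states. Up to an additive constant, the objective is
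\[\cL'=S(t)-S(t_0)+\frac\lambda2\|\phi\|^2+\frac\eta{|E|}\sum_{rr'\in E}\sin^4\frac{x_r}2\,\sin^4\frac{x_{r'}}2 .\]
Spreading the mass $t_0$ evenly over the blocks of a maximum independent set gives $\cL'=\lambda t_0^2/(2q\alpha)$.

Conversely, consider a minimizer, which has $\cL'=O(1/q)$. By \eqref{eq:S}, $|t-t_0|=O(q^{-1/2})$, so every $x_r<\pi$ when $m$ is large. Since $\sin(x/2)\ge x/\pi$ on $[0,\pi]$, every edge has $(x_rx_{r'})^4=O(m^2/q)$. Hence $\sum_{rr'\in E}x_rx_{r'}=O(m^{-5/2})$.

The Motzkin--Straus theorem \cite{MS} states that every $x\ge0$ with sum $t$ satisfies
\[\|x\|^2+2\sum_{rr'\in E}x_rx_{r'}\ge t^2/\alpha .\]
Together with $\|\phi\|^2\ge\|x\|^2/q$, this gives
\[\min\cL'=\frac{\lambda t_0^2}{2q}\Bigl(\frac1\alpha-O(m^{-5/2})\Bigr).\]
Distinct values of $1/\alpha$ differ by at least $m^{-2}$, and $d^{-2}=o(1/(qm^2))$. The numbers $t_0$ and $S(t_0)$ can be computed by bisection. So, for large $m$, evaluating $\cL$ at any point within $d^{-2}$ of the minimum value determines $\alpha$. \qed

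\end{document}
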